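\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\agents}{\mathcal{A}}
\newcommand{\roles}{\mathcal{R}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\reach}{\mathit{reach}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Near-Linear Turn-Based Games for Coalitions in\\ Concurrent Game Structures with Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent game structures with roles are known to be equivalent to ordinary concurrent game structures for the logic \acro{atl}, by a translation of exponential size, and to admit model checking in quadratic time. We prove an equivalence of near-linear size. If the transition table has $e$ entries, then for each coalition there is a two-player turn-based game of size $O(e\log e)$ in which the first player wins exactly the objectives that the coalition wins. For explicitly given tables, a formula of length $l$ can therefore be checked in time $O(le\log e)$ once the input is read, and in time $O(le)$ if the numbers of roles and actions are bounded. Among games that simulate each step by an acyclic round, our size bound is optimal in the worst case up to a factor $O(\log\log e)$. It is optimal up to a constant among those in which the coalition makes all its moves in a round first.
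\end{abstract}

\section{Introduction}

Model checking \acro{atl} takes time linear in the transition table of a concurrent game structure (\acro{cgs}) \cite{AHK}, but this table can be exponential in the number of agents. Pedersen, Dyrkolbotn, Ka\'zmierczak and Parmann \cite{PDKP} introduced concurrent game structures with \emph{roles} (\acro{rcgs}), whose tables record only how many agents of each role take each action. Their main theorem says that an \acro{rcgs} $S$ satisfies the same formulas as a \acro{cgs} $f(S)$. Since $f$ undoes the compression, they check formulas on $S$ itself, in time $O(le^2)$ for a formula of length $l$ and a table with $e$ entries. As far as we know, this bound has not been improved.

We strengthen their theorem to an equivalence that keeps the compression. For each coalition we construct, deterministically, an equivalent two-player turn-based game with $O(e\log e)$ edges. The constant does not depend on the numbers of agents, roles or actions. With boundedly many roles and actions, $O(e)$ edges suffice for any number of agents. For explicitly given tables, the model checking bound drops accordingly to $O(le\log e)$ and $O(le)$. We also prove worst-case lower bounds for games that reproduce the coalition's one-step powers in acyclic rounds. Such games need $\Omega(e\log e/\log\log e)$ edges, and they need $\Omega(e\log e)$ edges if, as in our construction, the coalition completes its move before the opponent starts.

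Section~\ref{sec:sem} develops the translation. Section~\ref{sec:mc} contains the lower bounds and the application to model checking, and Section~\ref{sec:concl} places the results in the literature.

\section{Turn-based semantics for ATL with roles}
\label{sec:sem}

We begin by recalling the structures of \cite{PDKP}. After an example, a sequence of lemmas leads to the equivalence in Theorem~\ref{thm:main}.

We write $[n]=\{1,\dots,n\}$ and $\Nat=\{0,1,\dots\}$, and $\log$ has base 2. For $z\in\Nat^a$, the sum of the entries is $|z|$. Vectors, and tuples of vectors, are ordered coordinatewise, and $\eps_i$ is the $i$th unit vector. The \emph{votes} of $j$ agents over $a$ actions form the set $V^a_j=\{z\in\Nat^a : |z|=j\}$.

\begin{definition}
An \acro{rcgs} $S=\langle\agents,R,\roles,Q,\Pi,\pi,\act,\delta\rangle$ consists of the following.
\begin{itemize}
\item Finite non-empty sets $\agents$ of agents, $R$ of roles and $Q$ of states, a set $\Pi$ of propositions, and a labelling $\pi:Q\to\wp(\Pi)$.
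\item A role assignment $\roles:Q\times\agents\to R$. For a coalition $A\subseteq\agents$, let $A_{r,q}$ be the set of its members that have role $r$ at $q$.
\item A number $\act(q,r)\ge1$ of actions for each state and role. The sets of \emph{$A$-profiles} and of \emph{complete profiles} at $q$ are
\[
P(q,A)=\prod_{r\in R}V^{\act(q,r)}_{|A_{r,q}|}\qquad\text{and}\qquad P(q)=P(q,\agents).
\]
\item A successor $\delta(q,F)\in Q$ for each $q\in Q$ and $F\in P(q)$.
\end{itemize}
The \emph{size} of $S$ is $e=\sum_{q\in Q}|P(q)|$.
\end{definition}

For $F\in P(q,A)$, let $\suc(q,F)=\{\delta(q,F') : F'\in P(q),\ F\le F'\}$. The coalition $A$ can \emph{enforce} $X\subseteq Q$ from $q$ if $\suc(q,F)\subseteq X$ for some $F\in P(q,A)$. An \emph{$A$-strategy} $s$ assigns to each history $q_0\dots q_i$ a profile in $P(q_i,A)$. Its outcomes are the sequences with $q_{i+1}\in\suc(q_i,s(q_0\dots q_i))$ for all $i$. We say that $A$ \emph{wins} an objective $\Gamma\subseteq Q^\omega$ from $q$ if it has a strategy whose outcomes from $q$ all lie in $\Gamma$.

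Formulas of \acro{atl} are built from propositions by Boolean connectives and the operators $\coal{A}\bigcirc\phi$, $\coal{A}\Box\phi$ and $\coal{A}\phi\until\psi$. Each of these asserts that $A$ wins the corresponding temporal objective. Strategies in \cite{PDKP} are memoryless. This makes no difference for \acro{atl}, since under both conventions the operators are given by the usual fixed points of one-step enforcement.

In the \acro{cgs} $f(S)$, every agent picks an action of its role and $\delta$ is applied to the resulting counts. Theorem~1 of \cite{PDKP} states that $S,q\models\phi$ iff $f(S),q\models\phi$, for all states $q$ and all \acro{atl} formulas $\phi$.

\begin{example}[Counting sensors]
\label{ex:sensors}
Consider a variant of the sensor networks of \cite{PDKP}. Each of $n$ sensors either signals or stays silent, and the next state records the number of signals. The initial state has $n+1$ complete profiles, against $2^n$ joint actions in $f(S)$.

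This blow-up cannot be avoided while keeping both the agents and the formulas. Suppose $p$ marks the states recording at least $k$ signals, where $1\le k\le n$. Any $k$ sensors can enforce $p$, and no $k-1$ sensors can. In a \acro{cgs} with this property every sensor has at least two actions, so there are at least $2^n$ joint actions.

We may instead fix a coalition of $k$ sensors and let it play against a single opponent, as in \cite{AHK}. The coalition sends $x$ signals, and the opponent picks a total in $\{x,\dots,x+n-k\}$. This takes $(k+1)(n-k+1)$ edges, which is quadratic in $n$ for $k=\lfloor n/2\rfloor$.
\end{example}

To do better, we let the opponent answer in several small moves, which can be shared between different choices of the coalition. A \emph{turn-based game} is a finite directed graph in which every position has a successor and belongs to player 1 or player 2. Its size is its number of edges. With a labelling by propositions, it is an ordinary two-agent \acro{cgs}.

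\begin{definition}
An \emph{$A$-expansion} of $S$ is a turn-based game whose positions include $Q$ and which satisfies the following.
\begin{itemize}
\item Every cycle meets $Q$.
\item For all $q\in Q$ and $X\subseteq Q$, player 1 can force from $q$ that the next visit to $Q$ lies in $X$ iff $A$ can enforce $X$ from $q$ in $S$.
\end{itemize}
A \emph{round} is the part of a play between consecutive visits to $Q$. The expansion is \emph{two-phase} if no edge leads from a position of player 2 to a position of player 1 outside $Q$.
\end{definition}

\begin{lemma}
\label{lem:objectives}
For every $A$-expansion, every $q\in Q$ and every $\Gamma\subseteq Q^\omega$, the coalition $A$ wins $\Gamma$ from $q$ iff player 1 can force from $q$ that the sequence of visits to $Q$ lies in $\Gamma$.
\end{lemma}

\begin{proof}
Every play visits $Q$ infinitely often. Given a winning $A$-strategy $s$, player 1 responds to the visits $q_0\dots q_i$ by forcing the next visit into $\suc(q_i,s(q_0\dots q_i))$. The visits then form an outcome of $s$.

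Conversely, let $\tau$ be a winning strategy of player 1. We define $s$ inductively, and attach to each history $q_0\dots q_i$ consistent with $s$ a finite $\tau$-play that has these visits and ends in $q_i$. Let $X$ be the set of states that can be visited next when this play continues under $\tau$. Player 1 can force $X$ from $q_i$, so we can choose $F=s(q_0\dots q_i)$ with $\suc(q_i,F)\subseteq X$. For each $q_{i+1}\in\suc(q_i,F)$, extend the play by a $\tau$-round ending in $q_{i+1}$. Every outcome of $s$ is then the sequence of visits of a $\tau$-play.
\end{proof}

Most of the work concerns a single role. Fix a role with $n$ agents and $a\ge2$ actions, and suppose that $k<n$ of its agents belong to the coalition. Write $V_j=V_j^a$ and $m=n-k$. The \emph{depth} of a vote $z$ is $n-|z|$.

A \emph{completion network} is an acyclic directed graph with an \emph{entry} for each $x\in V_k$ and an \emph{exit} for each $y\in V_n$, such that there is a path from $x$ to $y$ iff $x\le y$. Entries have no incoming edges, and exits have no outgoing edges. In our networks every node carries a vote, and votes never decrease along edges. So we only have to check that a path exists when $x\le y$.

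Put $E_j=|V_j|=\binom{j+a-1}{a-1}$, $E=E_n$ and $T=(n+a-1)/(a-1)$. From $E_{j-1}/E_j=j/(j+a-1)$ and $\binom{u}{v}\ge(u/v)^v$ we get
\begin{equation}
\label{eq:counts}
E_{n-t}\le E\exp(-t/T),\qquad E\ge T^{a-1},\qquad E\ge 2^{\min(n,a-1)}.
\end{equation}

We start with two elementary networks. The second extends the block decomposition used for sliding-window maxima by van Herk \cite{vH} and by Gil and Werman \cite{GW}.

\begin{lemma}
\label{lem:elementary}
There are completion networks with (a) at most $2n(E-E_k)$ edges, and (b) $O(a^3E)$ edges.
\end{lemma}

\begin{proof}
(a) Take all votes $z$ with $k\le|z|\le n$ and all \emph{unit edges} $z\to z+\eps_i$ between them. The number of edges leaving $V_j$, for $j<n$, is
\[
aE_j=\frac{a(j+1)}{a-1}(E_{j+1}-E_j)\le 2n(E_{j+1}-E_j).
\]
Summing over $j$ gives the bound.

(b) Let $s=\lceil m/a\rceil$. Besides the entries and exits, take a node $(z,i)$ whenever $i\in[a]$, $k\le|z|\le n$ and $s$ divides $z_i$. For each $i$, join the entry $x$ to $(x',i)$, where $x'$ is $x$ with coordinate $i$ rounded up to a multiple of $s$. If $|z|<n$, join $(z,i)$ to $(z+\eps_j,i)$ for all $j\ne i$. Finally, join every $(z,i)$ to the exit $z+(n-|z|)\eps_i$.

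If $x\le y$, then $y_i-x_i\ge s$ for some $i$, and for this $i$ we have $x'\le y$. From $(x',i)$ we raise the other coordinates to those of $y$ and then exit at $y$.

A node $(z,i)$ is determined by $i$, the exit $y$ adjacent to it, and $z_i$. The last is a multiple of $s$ in $[y_i-m,y_i]$, so it has at most $a+1$ possible values. Hence there are $O(a^2E)$ nodes, each of out-degree at most $a$.
\end{proof}

When $n=a^2$, for instance, neither bound is $O(E\log E)$ in general. To reach this size we route the opponent through a sparse set of votes. The set is defined by linear dependence, an idea we take from the construction of daisy-free hypergraphs by Ellis, Ivan and Leader \cite{EIL}. We need a version that a path can enter in boundedly many steps and then stay in, whatever its destination.

Fix a matrix $W$ over $\mathbb{F}_2$ with $2a$ rows and $a$ columns. For $P\subseteq[a]$ and $0\le\gamma\le a$, let $K_\gamma(P)\subseteq\mathbb{F}_2^P$ be the kernel of the submatrix formed by the columns in $P$ and the first $|P|+\gamma$ rows. The two \emph{parity classes} of a vote $z$ are $\{i: z_i\text{ odd}\}$ and $\{i: z_i\text{ even}\}$. Define
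\[
\nu_\gamma(z)=\max\{\dim K_\gamma(P) : P\text{ is a parity class of }z\}.
\]
This is non-increasing in $\gamma$, and for $\gamma\ge1$ we have
\begin{equation}
\label{eq:step}
\nu_{\gamma-1}(z+\eps_i)\ge\nu_\gamma(z)-1.
\end{equation}
Indeed, the class that gains $i$ keeps its rows and gains a column, so its kernel does not shrink. The other class loses some rows and one column, so its kernel loses at most one dimension.

For an integer $b$ with $0\le b\le\log a$, call a vote $z$
\begin{itemize}
\item \emph{$b$-firm} if $b\le14$ or $\nu_{b-12}(z)\ge4$, and
\item \emph{$b$-rare} if $b\le14$ or $\nu_{b-14}(z)\ge2$.
\end{itemize}
Every $b$-firm vote is $b$-rare. Both properties depend only on $z$ modulo 2, and both persist when $b$ decreases. The next lemma holds for every choice of $W$.

\begin{lemma}
\label{lem:five}
Let $z\le y$, where $|y-z|\ge5$ and $y-z$ has at least $2^b$ non-zero entries. Then there is a path of unit edges $z=z^0,z^1,\dots,z^5$ such that $z^5\le y$ and $z^5$ is $b$-firm. If $z$ is $b$-firm, then all six votes are $b$-rare.
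\end{lemma}

\begin{proof}
If $b\le14$, any five unit steps towards $y$ will do. Otherwise let $\gamma=b-12$. There is a set $I$ of $2^{b-1}=2^{\gamma+11}$ indices $i$ with $z_i<y_i$ that lie in one parity class of $z$. Let $P$ be the other class, and truncate all columns to their first $|P|+\gamma+5$ rows.

If the truncated columns in $P$ have a kernel of dimension at least 4, choose any distinct $i_1,\dots,i_5\in I$. Otherwise their span has codimension at most $\gamma+8$. By the pigeonhole principle we can then choose distinct $i_1,\dots,i_5\in I$ whose columns lie in one coset of this span, and adding these columns raises the rank by at most one. In both cases, the truncated columns in $P_j=P\cup\{i_1,\dots,i_j\}$ have a kernel of dimension at least $j-1$, for all $j\le5$.

Put $z^j=z+\eps_{i_1}+\dots+\eps_{i_j}$. Then $z^j\le y$, and $P_j$ is a parity class of $z^j$. Since $|P_j|+\gamma\le|P|+\gamma+5$, we have $\nu_\gamma(z^j)\ge j-1$. So $z^5$ is $b$-firm, and $z^3,z^4,z^5$ are $b$-rare. If $z$ is $b$-firm, then \eqref{eq:step} gives $\nu_{\gamma-2}(z^j)\ge\nu_{\gamma-j}(z^j)\ge4-j\ge2$ for $j\le2$.
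\end{proof}

\begin{lemma}
\label{lem:log}
There is a completion network with $O(E\log E)$ edges, where the constant is independent of $a$, $k$ and $n$.
\end{lemma}

\begin{proof}
If $n<16a$, then $n\le32\log E$ by \eqref{eq:counts}, and Lemma~\ref{lem:elementary}(a) suffices. So let $n\ge16a$. Then $T\ge16$ and $a\log T\le2\log E$. If $m\le5$, the same network has at most $5aE$ edges, which again suffices. Assume from now on that $m>5$.

\emph{The network.} For $0\le b\le\log a$, let $s_b(t)=2\lceil t/2^{b+3}\rceil$. For $t\ge2$ this is an even number with
\begin{equation}
\label{eq:jump}
t/2^{b+2}\le s_b(t)\le\max(2,\ t/2^{b+1})\le t.
\end{equation}
Let $D_b$ be the set of depths obtained by starting from $m-5$ and applying $t\mapsto t-s_b(t)$ as long as $t\ge2$. Let $\beta(t)=\lfloor\log\max(t,1)\rfloor$. The network has three disjoint parts.
\begin{enumerate}
\item All votes of depths $m,m-1,\dots,m-5$, with the unit edges between them. Those of depth $m$ are the entries.
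\item For each $b$, a node $(z,b)$ for every $b$-rare vote $z$ with depth in $D_b$. If the depth is $t\ge2$, this node is joined to each $(z+s_b(t)\eps_i,b)$ that is a node.
\item For each $t\le\min(m,a)$, all $\beta(t)$-rare votes of depth $t$, with the unit edges between them. This includes all votes of depth 0, which are the exits.
\end{enumerate}
Whenever both nodes exist, we also join the vote $z$ of depth $m-5$ in part~1 to $(z,b)$, and we join $(z,b)$ to the vote $z$ in part~3. The graph is acyclic.

\emph{Paths.} Let $x\le y$ be an entry and an exit. Let $\sigma$ be the number of non-zero entries of $y-x$, and put $b=\lfloor\log\sigma\rfloor$. By Lemma~\ref{lem:five}, we can cross part~1 to a $b$-firm vote $z\le y$ and move to $(z,b)$.

Suppose that the current vote $z$ has depth $t$ and that $y-z$ has an entry of at least 2. As $y-z$ has fewer than $2^{b+1}$ non-zero entries, its largest entry is at least $s_b(t)$ by \eqref{eq:jump}. We add $s_b(t)$ to that coordinate of $z$. The new vote is still at most $y$. It is still $b$-firm because the jump is even, so this move is an edge of part~2.

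Repeating this, we reach a $b$-firm vote $z$ with $y-z\in\{0,1\}^a$. Its depth $t$ is at most $\sigma$. So $z$ is $\beta(t)$-firm, and we can move to part~3. Now $y-z$ has exactly $t$ non-zero entries. While $t\ge5$, apply Lemma~\ref{lem:five} with $\beta(t)$ in place of $b$. The five steps stay in part~3 and end at a $\beta(t-5)$-firm vote. Once $t<5$, all votes of depth at most $t$ are nodes of part~3, and we continue to $y$.

\emph{Size.} The \emph{candidates of index $b$} are the votes with depth in $D_b$, together with separate copies of the votes of depth $t\le\min(m,a)$ with $\beta(t)=b$. The nodes of parts 2 and 3 are the candidates that are rare for their index. By \eqref{eq:jump}, the set $D_b$ has at most $2^{b+2}$ elements in each interval $[2^j,2^{j+1})$. By \eqref{eq:counts}, the number of candidates of index $b$ is therefore at most
\[
E+2^{b+2}E\sum_{j\ge0}\exp(-2^j/T)+2^{b+1}E=O(2^bE\log T).
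\]
In particular, the indices $b\le14$ contribute $O(E\log T)$ nodes.

For each candidate $z$ of index $b\ge15$ and each parity class $P$ of $z$, count the ordered pairs of linearly independent vectors in $K_{b-14}(P)$. Let $Y$ be the sum of all these counts. Every remaining node contributes at least 1 to $Y$. If $W$ is uniformly random, a given independent pair in $\mathbb{F}_2^P$ lies in $K_{b-14}(P)$ with probability $4^{-(|P|+b-14)}$. There are at most $4^{|P|}$ pairs, so
\[
\mathbb{E}[Y]\le\sum_{b\ge15}2\cdot4^{14-b}\cdot O(2^bE\log T)=O(E\log T).
\]
Choose $W$ with $Y\le\mathbb{E}[Y]$. Part~1 has at most $6E$ nodes, and all out-degrees are at most $a+1$. So the network has $O(aE\log T)=O(E\log E)$ edges.
\end{proof}

Running times refer to a unit-cost \acro{ram} with words of length logarithmic in the input size. We number the votes in $V_j$ from $0$ to $E_j-1$ by the combinatorial number system,
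\[
\mathit{rank}(z)=\sum_{i=1}^{a-1}\binom{z_1+\dots+z_i+i-1}{i}.
\]
An \acro{rcgs} is \emph{explicitly given} if its components are stored as arrays, with $\delta(q,\cdot)$ indexed by the ranks of the votes.

\begin{lemma}
\label{lem:time}
The networks of Lemmas \ref{lem:elementary}(a), \ref{lem:elementary}(b) and \ref{lem:log}, restricted to the nodes on paths from entries to exits, can be built deterministically in time $O(nE)$, $O(a^3E)$ and $O(E\log E)$ respectively.
\end{lemma}

\begin{proof}
Tabulate the $O(na)$ binomial coefficients that occur in ranks, noting that $n,a\le E$. Adding $s$ to coordinate $i$ leaves the first $i-1$ terms of the rank unchanged and raises the upper argument of every later term by $s$. So for given $z$ and $s$, prefix and suffix sums give the ranks of all the votes $z+s\eps_i$ in total time $O(a)$.

Generate each network from its entries, one layer at a time in topological order. A layer consists of the nodes of one depth in one part, with one value of $i$ or $b$ where applicable. Duplicates in a layer are merged using a reusable array of length $E$ indexed by rank. Exits are stored by rank alone. Every other node costs time $O(a)$, except that the entries in Lemma~\ref{lem:elementary}(b) cost $O(a^2)$. A backward search then removes the nodes that reach no exit. All this is within the stated bounds.

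It remains to find $W$ and to test rareness when $n\ge16a$, in which case $E\ge16^{a-1}$. We use conditional expectations. The quantity $Y$ is a weighted sum, over $b$, $P$ and independent pairs $\lambda,\lambda'\in\mathbb{F}_2^P$, of the indicators of $\lambda,\lambda'\in K_{b-14}(P)$. There are at most $5^a\log a$ terms. The weights depend only on $b$ and $|P|$, because the number of votes in $V_j$ with odd class $P$ is $E_{(j-|P|)/2}$ if this subscript is in $\Nat$, and 0 otherwise. As there are $O(a\log n)$ layers, the weights can be computed in time $O(a^2\log n)=O(E\log E)$.

Now fix the rows of $W$ in turn. For each row, try all $2^a$ values and keep one that minimises the conditional expectation of $Y$. Each term has conditional probability 0 or a power of $1/4$, and all numbers have $O(\log E)$ bits. This takes time $10^aa^{O(1)}=O(E)$ and yields $Y\le\mathbb{E}[Y]$. Within the same time we tabulate $b$-rareness for all $b$ and all parity patterns.
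\end{proof}

We return to the whole structure. Let $n_{\max}=\max_{q,r}|\agents_{r,q}|$ and $a_{\max}=\max_{q,r}\act(q,r)$, and put
\[
\kappa=\min\{\log 2e,\ \ |R|\,a_{\max}^3,\ \ n_{\max}\}.
\]

\begin{lemma}
\label{lem:expansion}
Every coalition $A$ has a two-phase $A$-expansion $G_A$ of size $O(\kappa e)$, in which the states belong to player 1 and no edge joins two states. If $S$ is explicitly given, then after one linear-time pass over $S$, each $G_A$ can be built in time $O(\kappa e+|A||Q|)$.
\end{lemma}

\begin{proof}
Fix $q$ and write $e_q=|P(q)|$. A role with one action or no agents has a single $A$-vote and a single complete vote, so we ignore it. The initial pass lists the other roles, say $1,\dots,\rho$. If role $r$ has $E^{(r)}\ge2$ complete votes, then $\prod_rE^{(r)}=e_q$, and hence $\sum_rE^{(r)}\le e_q$.

For $0\le r\le\rho$, let $N_r$ be the set of tuples that have complete votes for the first $r$ roles and $A$-votes for the others. Thus $N_0=P(q,A)$, $N_\rho=P(q)$ and $|N_r|\le e_q$. If $A$ contains all agents of role $r$, identify $N_{r-1}$ with $N_r$. Otherwise join them by copies of a completion network for role $r$, one for each of the $|N_r|/E^{(r)}$ choices of the other components. Then $F\in N_0$ has a path to $F'\in N_\rho$ iff $F\le F'$.

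With the networks of Lemmas \ref{lem:log}, \ref{lem:elementary}(b) and \ref{lem:elementary}(a), the number of edges used for role $r$ is at most
\[
O(e_q\log E^{(r)}),\qquad O(e_qa_{\max}^3),\qquad 2n_{\max}(|N_r|-|N_{r-1}|)
\]
respectively. The sums over $r$ are $O(e_q\log e_q)$, $O(e_q|R|a_{\max}^3)$ and $O(e_qn_{\max})$. We use the kind of network that attains the minimum in $\kappa$, keeping only nodes on paths from entries to exits.

Give all these nodes to player 2 and give $q$ to player 1. Add an edge from $q$ to each $F\in N_0$, and from each $F'\in N_\rho$ to $\delta(q,F')$. Once player 1 has chosen $F$, the states at which player 2 can end the round are exactly those in $\suc(q,F)$. Doing this for every $q$ gives the required expansion.

The non-zero counts $|A_{r,q}|$ are found in time $O(|A|)$ per state. By Lemma~\ref{lem:time}, one network for each role at $q$ can be built in total time $O(\kappa e_q)$. Copying takes constant time per edge when tuples are numbered in mixed radix.
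\end{proof}

For a non-empty set $\mathcal{C}$ of coalitions, let $g(S,\mathcal{C})$ be the union of the games $G_A$ for $A\in\mathcal{C}$, where these share $Q$ and are otherwise disjoint. Take fresh propositions $\mathit{st}$ and $\mathit{in}_A$. Label each state $q$ by $\pi(q)\cup\{\mathit{st}\}$, and every other position of $G_A$ by $\{\mathit{in}_A\}$. The translation $\phi\mapsto\phi^\flat$ fixes propositions and commutes with Boolean connectives. Writing $\phi^+=\mathit{st}\wedge\phi^\flat$, its other clauses are
\begin{align*}
(\coal{A}\bigcirc\phi)^\flat&=\coal{1}\bigcirc\coal{1}(\mathit{in}_A\until\phi^+),\\
(\coal{A}\Box\phi)^\flat&=\coal{1}\Box(\mathit{in}_A\vee\phi^+),\\
(\coal{A}\phi\until\psi)^\flat&=\coal{1}\bigl((\mathit{in}_A\vee\phi^+)\until\psi^+\bigr).
\end{align*}
The length of $\phi^\flat$ is linear in that of $\phi$. We have arrived at the main result.

\begin{theorem}
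\label{thm:main}
Let $S$ be an \acro{rcgs} of size $e$, let $\mathcal{C}$ be a non-empty set of coalitions, and let $\kappa=\min\{\log2e,\ |R|a_{\max}^3,\ n_{\max}\}$.
\begin{enumerate}
\item The two-agent turn-based \acro{cgs} $g(S,\mathcal{C})$ has size $O(|\mathcal{C}|\kappa e)$, with an absolute constant.
\item For every $q\in Q$ and every \acro{atl} formula $\phi$ whose coalitions belong to $\mathcal{C}$,
\[
S,q\models\phi\quad\text{iff}\quad f(S),q\models\phi\quad\text{iff}\quad g(S,\mathcal{C}),q\models\phi^\flat.
\]
\item For every coalition $A$, every $q\in Q$ and every $\Gamma\subseteq Q^\omega$, the coalition $A$ wins $\Gamma$ from $q$ in $S$ iff player 1 can force from $q$ in $g(S,\{A\})$ that the sequence of visits to $Q$ lies in $\Gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 3 follow from Lemmas \ref{lem:expansion} and \ref{lem:objectives}. The first equivalence in part 2 is the theorem of \cite{PDKP}. We compare $S$ with $g(S,\mathcal{C})$ by induction on the formula, where only the strategic operators need an argument.

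By induction, for each proper subformula $\psi$, the formula $\psi^+$ holds exactly at the states that satisfy $\psi$ in $S$. Only player 1 chooses which expansion is entered. At a non-state position of $G_B$ with $B\ne A$, both $\mathit{in}_A$ and all formulas $\psi^+$ are false. So in each of the three translated objectives, player 1 loses by leaving $G_A$ before the objective has been fulfilled, and we may restrict play to $G_A$.

In $G_A$, the proposition $\mathit{in}_A$ holds exactly outside $Q$, and all rounds are finite. Hence the translated $\Box$ and $\until$ objectives hold on a play iff the original objectives hold on its sequence of visits to $Q$, and Lemma~\ref{lem:objectives} applies. Since the first move of a round leaves $Q$, the translation of $\coal{A}\bigcirc\psi$ says that player 1 can force the next visit to $Q$ to satisfy $\psi^+$. By the definition of an expansion, this is equivalent to $S,q\models\coal{A}\bigcirc\psi$.
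\end{proof}

\begin{example}[Counting sensors contd.]
In Example~\ref{ex:sensors} there is one role with two actions, so $\kappa\le8$. For any coalition, the initial state is replaced by a round with $O(n)$ edges. If each sensor reports one of $a$ readings, with $a$ fixed, the table has $\Theta(n^{a-1})$ entries and the round has $O(n^{a-1})$ edges. For a coalition of half the sensors, listing all pairs of a vote and a response would take $\Theta(n^{2a-2})$ edges.
\end{example}

\section{Model checking and the size of expansions}
\label{sec:mc}

We first ask whether the factor $\log e$ can be removed, and then turn to model checking. The lower bounds use the following structures.

For $d\ge2$, the structure $S_d$ has $d$ agents and one role. At the state $q_0$ there are $d+1$ actions, numbered $0,\dots,d$. Each complete vote $y$ leads to its own state, also called $y$, which has a single action and loops. Let $A$ consist of $d-1$ agents.

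Call the states $y$ with $y_0=0$ \emph{points}. Each $A$-vote $x$ with $x_0=0$ determines a \emph{line} $L=\{x+\eps_1,\dots,x+\eps_d\}$ and a \emph{selector} $u_L=x+\eps_0$. Different lines have different selectors. Each point lies on at most $d$ lines. Two lines share at most one point, since a common point must be the coordinatewise maximum of their $A$-votes. The number of lines is $M=\binom{2d-2}{d-1}$, and
\begin{equation}
\label{eq:Sd}
e=2\binom{2d}{d}\le8M,\qquad d=\Theta(\log e).
\end{equation}

Let $X$ be a set of points and selectors. An $A$-vote $x$ with $x_0\ge1$ has the completion $x+\eps_0$, which is not in $X$. So, identifying $X$ with its characteristic vector, $A$ can enforce $X$ from $q_0$ iff $X$ satisfies
\begin{equation}
\label{eq:Phi}
\Phi=\bigvee_L\Bigl(u_L\wedge\bigwedge_{v\in L}v\Bigr).
\end{equation}

The first part of the next proof is Nechiporuk's argument \cite{Nec}. The second adapts Razborov's approximation method \cite{Raz}, with replacement steps that are justified probabilistically, as in \cite{Ros}. In place of a union bound it uses the Lov\'asz local lemma \cite{EL}, in the following form. Suppose finitely many events are determined by independent random variables, each event has probability at most $p$, and each shares variables with at most $D$ others, where $D\ge1$ and $4pD\le1$. Then with positive probability none of the events occurs.

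\begin{proposition}
\label{prop:lower}
For the structures $S_d$ and coalitions $A$ above, as $d\to\infty$:
\begin{enumerate}
\item every two-phase $A$-expansion has size $\Omega(e\log e)$;
\item every $A$-expansion has size $\Omega(e\log e/\log\log e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both parts we consider the acyclic graph of one round from $q_0$. It starts at a separate copy of $q_0$, and its sinks are states.

\emph{Part 1.} Let $\reach(w)$ be the set of sinks reachable from a position $w$. Fix a line $L$ and a strategy that forces $X_L=L\cup\{u_L\}$. Follow it to the first position $w$ that is a sink or belongs to player 2. Player 1 makes no further move in the round, so $\reach(w)\subseteq X_L$. Player 1 can force $\reach(w)$, so \eqref{eq:Phi} gives $\reach(w)=X_L$.

For each $v\in L$, a path from $w$ to $v$ contains an edge $w'\to w''$ with $\reach(w')\subseteq X_L$, $|\reach(w')|\ge2$ and $\reach(w'')=\{v\}$. This edge determines $v$. It also determines $L$, since the sets $X_L$ pairwise share at most one element. So there are at least $dM$ edges, and \eqref{eq:Sd} gives the claim.

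\emph{Part 2.} Suppose the expansion has $s$ edges. Read positions of player 1 as disjunctions and positions of player 2 as conjunctions. Read points and selectors as variables and the other sinks as the constant 0. This gives a monotone circuit for $\Phi$ with at most $s$ gates of fan-in two. Let $d$ be sufficiently large and put $h=\lceil60\ln d\rceil$. By \eqref{eq:Sd}, it is enough to derive a contradiction from
\[
s<\frac{dM}{400h}.
\]

\emph{Approximators.} We process the gates in topological order. Each line $L$ has a set $B_L\subseteq L$ of \emph{marked} points, initially empty. All lines are initially \emph{alive}. Given an assignment, we say that $L$ is \emph{on} if $u_L$ and all points of the final set $B_L$ have value 1. Along the way we record \emph{conditions} on assignments. A condition \emph{reads} the points it names and all points of the lines it names.

Every input and gate receives an \emph{approximator}. This is either $\top$ or a pair $(U,\Lambda)$, where $U$ is a set of fewer than 8 points and $\Lambda$ is a set of fewer than $8h$ live lines. It \emph{covers} a line $L$ if it is $\top$, or $L\in\Lambda$, or $L$ meets $U$. The inputs $v$, $u_L$ and 0 receive $(\{v\},\emptyset)$, $(\emptyset,\{L\})$ and $(\emptyset,\emptyset)$. A gate is processed in four steps.
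\begin{enumerate}
\item[(i)] If one argument has approximator $\top$, a disjunction receives $\top$ and a conjunction receives a copy of the other approximator. Otherwise let the arguments have $(U_1,\Lambda_1)$ and $(U_2,\Lambda_2)$. A disjunction receives $(U_1\cup U_2,\Lambda_1\cup\Lambda_2)$. A conjunction receives $U=U_1\cap U_2$ and the set $\Lambda$ of live lines that miss $U$ and are covered by both arguments. In this last case, for each $L\in\Lambda$ and each $j$ with $L\notin\Lambda_j$, add one point of $L\cap U_j$ to $B_L$.
\item[(ii)] While some point $v$ lies on at least $h$ lines of $\Lambda$, remove $h$ such lines and add $v$ to $U$. Record the condition (C1): \emph{$v$ has value 0 or one of these $h$ lines is on.}
\item[(iii)] If now $|U|\ge8$, choose 8 points of $U$ and record (C2): \emph{one of these points has value 1.} Otherwise, if $|\Lambda|\ge8h$, choose $8h$ lines of $\Lambda$ and record (C3): \emph{one of these lines is on.} If either condition is recorded, replace the approximator by $\top$.
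\item[(iv)] \emph{Retire} every point read by at least $d^3$ conditions. Kill every line that contains a retired point or has $|B_L|\ge d/3$. Delete retired points and dead lines from all approximators.
\end{enumerate}

Two invariants hold for every input and every processed gate.
\begin{itemize}
\item[(I)] If it has value 1 on $X_L$ and $L$ is alive, then its approximator covers $L$.
\item[(II)] Take an assignment that satisfies all conditions ever recorded. If the approximator is $\top$, or contains a point with value 1, or contains a line that is on, then the input or gate has value 1.
\end{itemize}
Both hold for inputs. Step (i) preserves (I) by definition, steps (ii) and (iii) only enlarge the set of covered lines, and step (iv) uncovers only dead lines. For (II), the one non-trivial case of step (i) is a line $L\in\Lambda$ that is on, at a conjunction. For each $j$, either $L\in\Lambda_j$, or $U_j$ contains a point of $B_L$, which has value 1. So both arguments have value 1. Steps (ii) and (iii) preserve (II) because of the conditions they record, and deletions preserve it trivially.

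\emph{Some line survives.} At a conjunction, a line of $\Lambda\setminus(\Lambda_1\cup\Lambda_2)$ is determined by two distinct points, one in $U_1$ and one in $U_2$. So after step (i) we always have $|\Lambda|\le16h+49\le24h$. Each gate therefore adds at most $48h$ marks and records at most 25 conditions. Each condition reads at most $8hd$ points.

It follows that marks kill at most $144hs/d$ lines. At most $200hs/d^2$ points are retired, and these kill at most $200hs/d$ lines. The total is less than $M$, so some line $L^*$ stays alive. Step (iv) also ensures that $|B_L|\le d/3+2\le d/2$ for all lines, and that every point is read by at most $d^3+25\le2d^3$ conditions.

\emph{A wrong answer.} Choose a point $v^*\in L^*\setminus B_{L^*}$ that is not among the at most 7 points in the set $U$ of the output. Give $v^*$ the value 0 and the other points of $L^*$ the value 1. Give each remaining point the value 0 independently with probability $1/d$, and the value 1 otherwise. Finally, set $u_L=1$ iff $L$ contains a point with value 0.

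Every such assignment falsifies $\Phi$. On the other hand, $L^*$ is on, and by (I) the approximator of the output covers $L^*$. By (II) and the choice of $v^*$, the circuit outputs 1 provided that all conditions hold. It remains to show that this happens with positive probability.

Each condition is determined by the points it reads, so it shares variables with at most $16hd^4\le d^5$ others. By the local lemma, it suffices to show that each condition fails with probability at most $2d^{-6}$. A condition (C2) fails with probability at most $d^{-7}$.

Consider a condition (C1) or (C3). If it names $L^*$, it holds. Otherwise, call a point of its lines \emph{shared} if it lies on two of them or on $L^*$. Each line has at most $8h$ shared points. Call one of its lines $L$ \emph{ready} if all unshared points of $B_L$ have value 1 and some unshared point of $L\setminus B_L$ has value 0. These events are independent of each other and of the shared points. Since $L\setminus B_L$ has at least $d/2-8h\ge d/3$ unshared points, each has probability at least
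\[
\tfrac12\bigl(1-\exp(-1/3)\bigr)>\tfrac18.
\]
A ready line is on unless one of its shared points has value 0.

A condition (C1) holds if $v=v^*$. If $v\ne v^*$, then at least $h-1$ of its lines avoid $v^*$, and all their shared points other than $v$ have value 1. Failure requires that $v$ has value 1, and hence that none of these lines is ready. This has probability at most $(7/8)^{h-1}\le d^{-6}$.

A condition (C3) has at most $64h^2$ shared points. The probability that seven of them other than $v^*$ have value 0 is at most $(64h^2/d)^7\le d^{-6}$. Otherwise at most seven shared points have value 0. Because step (ii) has finished, each of them lies on fewer than $h$ of the $8h$ lines. So at least $h$ lines have no shared point with value 0. Given the values of the shared points, the probability that none of these lines is ready is at most $(7/8)^h\le d^{-6}$. This completes the contradiction.
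\end{proof}

\subsection{Model checking using expansions}

The algorithm of \cite{PDKP} tests every $A$-profile against every completion, which is the source of its quadratic bound. We solve a game on $G_A$ instead. The length of a formula includes the agents listed in its coalitions.

\begin{proposition}
\label{prop:mc}
Let $S$ be an explicitly given \acro{rcgs} of size $e$. After one linear-time pass over $S$, the set of states satisfying an \acro{atl} formula of length $l$ can be computed deterministically in time $O(l\kappa e)$. This is always $O(le\log e)$. It is $O(le)$ if the numbers of roles and actions are bounded, or if the number of agents in each role is bounded.
\end{proposition}

\begin{proof}
Label the states with subformulas, from the inside out. Propositions and Boolean connectives take time $O(|Q|)$ each, and $|Q|\le e$. For a strategic operator with coalition $A$, build $G_A$ in time $O(\kappa e+|A||Q|)$ by Lemma~\ref{lem:expansion}. As in the proof of Theorem~\ref{thm:main}, the operator reduces to a reachability or safety game on $G_A$, followed by one predecessor computation in the case of $\bigcirc$. Such games are solved in time linear in their number of edges by the standard backward search with a counter at each position \cite{AHK}. There are at most $l$ operators, and the sizes of their coalitions sum to at most $l$.
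\end{proof}

An ordinary \acro{cgs} is an \acro{rcgs} with one agent in each role, so Proposition~\ref{prop:mc} includes the linear bound of \cite{AHK} as a special case.

\section{Conclusions, related and future work}
\label{sec:concl}

The strategic power of a coalition in an \acro{rcgs} is captured by a turn-based game that is larger than the transition table by at most a logarithmic factor. Model checking \acro{atl} over explicitly given structures with roles is therefore near-linear in the table, and linear when roles and actions are bounded.

The closest earlier work is \cite{PDKP}. Its extension to norms by Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} also enumerates pairs of a coalition profile and an opposing profile. De Masellis and Goranko \cite{DMG} treat varying numbers of homogeneous agents, with transitions specified in Presburger arithmetic rather than by tables. Evangelidis and Parker \cite{EP} use action counts to reduce concurrent stochastic games. They require each set of symmetric players to lie entirely inside or entirely outside the coalition. Completion networks deal with the opposite situation, in which a role is split between the two sides.

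Passing to a two-player game for each coalition goes back to \cite{AHK}; our contribution is the size of that game. In the language of circuit complexity, a completion network is a rectifier network \cite{JS} for the inclusion matrix between multisets of two given sizes. Kaski, Koivisto and Korhonen \cite{KKK} give small monotone circuits for the related problem of summing over disjoint sets. Lemma~\ref{lem:five} rests on the use of linear dependence and pigeonholing in a quotient space by Ellis, Ivan and Leader \cite{EIL}. Their sparse sets meet every subcube of a given dimension, whereas ours must carry a whole path from every entry to every exit above it.

Several questions remain. For expansions that are not two-phase, our bounds differ by a factor of order $\log\log e$. Proposition~\ref{prop:lower} concerns expansions, so it does not rule out an $O(le)$ model checking algorithm of a different kind. Finally, the constant in Lemma~\ref{lem:log} is very large. It would have to be reduced before that network could compete in practice with those of Lemma~\ref{lem:elementary}.

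\end{document}
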